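# Threshold Constraints with Shuffle-Closed Guarantees in Markov Decision Processes and Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthon, Randour and Raskin showed that one can decide in NP ∩ coNP whether a finite Markov decision process (MDP) has a strategy that satisfies one parity objective on all plays and another with a given probability. We extend their method beyond ω-regular objectives. Let the hard objective be any prefix-independent Borel objective closed under shuffling, and let the soft objective be any prefix-independent Borel objective. The problem then reduces in polynomial time to linearly many non-stochastic games and ordinary almost-sure queries.

As a consequence, membership in NP ∩ coNP persists when the hard parity objective is combined with one mean-payoff or energy objective, and the soft objective is any conjunction of parity and mean-payoff objectives. In turn-based stochastic games, the problem is coNP-complete when both objectives are such conjunctions, even if the hard one also contains one energy objective. Mean payoffs are lower limits, the initial credit is existentially quantified, and memory is unrestricted. The case of two parity objectives answers a question of Doyen and Guha.

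## 1 Introduction

**Beyond worst-case synthesis.** A stochastic model of the environment tells us how well a controller is likely to perform. Critical requirements, however, should hold even on executions that the model deems negligible. Bruyère et al. [8] proposed to ask for both kinds of guarantee from a single strategy. Berthon, Randour and Raskin [5] studied the version in which a *hard* objective $W$ must hold on every play and a *soft* objective $A$ must hold with probability at least, or greater than, a threshold. They proved that, for two parity objectives in an MDP, the problem is in NP ∩ coNP.

**Convex objectives.** Hard requirements often involve resources: a battery must never run out, or the average consumption must respect a budget. The strategies of [5] make up for an unlucky stretch of play by one visit to a large even priority. A resource deficit cannot be erased in this way.

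We show that a single closure property is enough. A prefix-independent objective is *convex* [18] if every interleaving of two winning sequences is winning. Parity, lower mean-payoff and energy objectives are convex, and so are their conjunctions. Our strategies divide the play into finitely many *threads*. A main thread pursues both objectives. When a random outcome would spoil it, that step is charged to a repair thread, which is responsible only for $W$. Every infinite thread satisfies $W$, so the play does too. Almost surely, only finitely many repairs occur, so $A$ holds as well.

**Example 1.** In state $a$, the controller chooses between $b$ and $d$. The random state $b$ leads to $b^+$ or $b^-$, each with probability $1/2$. The states $b^+$, $b^-$ and $d$ lead back to $a$ and have weights $3$, $-1$ and $z$. The other weights are $0$. The soft objective is to visit $d$ finitely often.

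If the hard objective is a non-negative mean payoff and $z=0$, the soft objective can be met with probability one. If instead the accumulated weight must stay bounded from below, then for $z=0$ every threshold below one is achievable, but one is not. For $z=1$, probability one is achievable again. We justify these claims in Section 4.

**Outline and contributions.** Section 2 introduces threads. Sections 3 to 5 concern finite MDPs, a convex Borel hard objective and a prefix-independent Borel soft objective. We treat repeated reachability, then probability one, then arbitrary thresholds. The main result, Theorem 14, is a polynomial-time algorithm that makes linearly many queries of two kinds: non-stochastic games for $W$ together with a Büchi objective, and almost-sure satisfaction of $W\cap A$ in an end-component. Section 6 adds an adversary, assuming that $A$ is convex too.

Section 7 derives the following bounds, for strict and non-strict thresholds and unrestricted memory. Here $\mathcal C$ is the class of finite conjunctions of parity and lower mean-payoff objectives. The initial energy credit is existentially quantified.

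| Model | Hard objective | Soft objective | Complexity |
|---|---|---|---|
| MDP | parity | parity | NP ∩ coNP [5] |
| MDP | parity and one mean-payoff or energy objective | in $\mathcal C$ | NP ∩ coNP (Theorem 19) |
| Turn-based stochastic game | in $\mathcal C$, plus at most one energy objective | in $\mathcal C$ | coNP-complete (Theorem 20) |

**Additional related work.** The results of [5] have been extended to Boolean combinations of qualitative parity requirements [3] and to several reachability thresholds [4]. For stochastic games with two parity objectives, Chatterjee and Piterman [12] proved that the sure-almost-sure and sure-limit-sure problems are coNP-complete. Doyen and Guha [14] gave a recursive algorithm for the former and left general thresholds open. Yamauchi and Tei [22] settled thresholds for Streett objectives and pure *finite-memory* controllers. Their results do not cover unrestricted controllers, for which the answers differ already in MDPs [5].

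Hard mean-payoff constraints have been combined with expected payoffs [8, 13], and window mean-payoff objectives are treated in [15]. Mayr et al. [19, 20] solve almost-sure energy-parity objectives by alternating between two strategies, one of which restores energy. These arguments are tailored to their objectives.

We borrow several tools. The game of Section 3 is due to Almagor et al. [1]. Density and the minimality argument of Section 4.2 come from [5]. Interleaving strategies at an adversary state is a known technique [10, 12, 17, 18], as is restarting a strategy [16]. Restriction to value-preserving edges appears in [5, 17, 22], and our treatment of deviations and our coNP certificate have finite-memory counterparts in [22]. The main new steps are the induction over random states in Theorem 5 and the repair construction of Lemma 8.

## 2 Preliminaries

### 2.1 Core concepts

**Arenas.** An *arena*, or turn-based stochastic game, $\Gamma$ is a finite directed graph $(S,E)$ in which every state has a successor. The states are partitioned into controller states $S_c$, random states $S_r$ and adversary states $S_a$. Each random state $v$ carries a rational distribution $\delta(v)$ whose support is the set of successors of $v$. The arena is an *MDP* if $S_a=\emptyset$, and a *two-player game* if $S_r=\emptyset$. A *play* $s_0s_1\ldots$ is an infinite path. A *prefix* $\rho$ is a non-empty finite path, with last state $\mathrm{Last}(\rho)$.

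**Strategies.** A strategy maps each prefix ending in a state of its owner to a distribution over the successors. It is *pure* if it does not randomize, and *positional* if moreover it depends only on the last state. We write $\lambda$ for controller strategies and $\mu$ for adversary strategies. From a state $s$, they induce a probability measure $\mathbb P^{\lambda,\mu}_s$ on plays. A prefix also denotes the set of plays extending it.

A path is *consistent* with $\lambda$ if each of its controller moves has positive probability under $\lambda$. The strategy $\lambda[\rho]$ plays from $\mathrm{Last}(\rho)$ as $\lambda$ does after $\rho$. Fixing a positional adversary strategy $\tau$ yields an MDP $\Gamma_\tau$.

**Objectives.** An *objective* is a Borel subset of $S^\omega$. It is *prefix-independent* if membership is unaffected by adding or removing a finite initial segment. An objective $W$ is *convex* if it is prefix-independent and contains every sequence that can be partitioned into two infinite subsequences belonging to $W$.

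For $T\subseteq S$, $p\colon S\to\mathbb N$ and $w\colon S\to\mathbb Z$, we use the following objectives.

- *Büchi*, $\Box\Diamond T$: the set $T$ is visited infinitely often.
- *Parity*: the largest value of $p$ seen infinitely often is even.
- *Mean payoff*, $\mathrm{MP}_{\geq}(w)$ and $\mathrm{MP}_{>}(w)$: the value $\liminf_n \frac1n\sum_{i<n}w(s_i)$ is non-negative, respectively positive.
- *Energy*, $\mathrm{En}(w)$: $\inf_n\sum_{i<n}w(s_i)>-\infty$.

All of them are convex. For the last two kinds, this holds because each partial sum of an interleaving is the sum of one partial sum of each component. Intersections of convex objectives are convex. If $A$ is convex, so is $A\cup\Box\Diamond T$. Numbers are encoded in binary.

### 2.2 Technical tools

**Closed sets.** A prefix *exits* a closed set $K\subseteq S^\omega$ if no element of $K$ extends it. A play belongs to $K$ exactly when none of its prefixes exits $K$. Borel probability measures on $S^\omega$ are regular: the measure of a Borel set is approximated by its closed subsets and by its open supersets.

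Drawing all choices in advance presents a strategy as a mixture of pure ones. Hence, in an MDP:

> **(Reg)** If some strategy gives $B$ probability greater than $c$ from $s$, then some pure strategy gives some closed $K\subseteq B$ probability greater than $c$ from $s$.

**End-components.** An *end-component* (EC) of an MDP is a strongly connected set $C$ that contains a successor of each of its states and all successors of its random states. It induces a sub-MDP $\Gamma|_C$. We use the following standard facts [2]. Almost surely, the states visited infinitely often form an EC, and every edge leaving one of its random states is taken infinitely often. Inside an EC, any state can be reached almost surely by a positional strategy. Maximal ECs are disjoint. They can be computed in polynomial time, as can optimal reachability probabilities.

For a prefix-independent $B$, an EC $C$ is *$B$-winning* if $B$ has positive probability in $\Gamma|_C$ for some strategy and some, equivalently every, initial state. An EC that contains a $B$-winning EC is $B$-winning. The next lemma is classical (cf. [16]).

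**Lemma 2.** *Let $\Gamma$ be an MDP and $B$ be prefix-independent.*

1. *If $B$ can be achieved with positive probability from every state, then it can be achieved with probability one from every state. In particular, this holds inside a $B$-winning EC.*
2. *$\sup_\lambda\mathbb P_s^\lambda[B]$ is the maximal probability of reaching a $B$-winning maximal EC from $s$.*

*Proof.* By (Reg), there is $\eta>0$ such that each state $t$ has a pure strategy $\lambda_t$ giving a closed set $K_t\subseteq B$ probability at least $\eta$. Play $\lambda_t$ from $t$, and start afresh from the current state whenever the current attempt exits its closed set. Each attempt lasts forever with conditional probability at least $\eta$, and then lies in $B$. This proves item 1, and the lower bound in item 2.

For the upper bound, almost every play eventually stays in a maximal EC. After any prefix, the continuations that stay in a non-winning EC and satisfy $B$ form a null set. There are only countably many prefixes. ∎

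**Threads.** We cut plays into finitely many paths, called *threads*. Each thread starts as a one-state prefix. Every step $(s,s')$ of the play is *charged* to one thread that currently ends in $s$, and $s'$ is appended to that thread. The choice depends only on the play up to and including this step.

An infinite thread is thus the subsequence of the play formed by the sources of the steps charged to it. Discarding an initial segment that contains all steps of the finite threads, and applying convexity repeatedly, gives:

> **(Sh)** If $W$ is convex and every infinite thread belongs to $W$, then the play belongs to $W$.

**Lemma 3.** *Fix an initial state, strategies and a thread $\theta$ in $\Gamma$. Let $\Gamma'$ be an arena on the same states, whose random states are random in $\Gamma$ with the same distributions. Assume that:*

- *$\theta$ is always a prefix in $\Gamma'$ from a state $t$, consistent with a pure strategy $\lambda'$;*
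- *whenever $\theta$ ends in a random state of $\Gamma'$, it is determined before the next step whether that step is charged to $\theta$.*

*Then there is an adversary strategy $\mu'$ in $\Gamma'$ such that, for every Borel set $B$ and closed set $K$,*
$$\mathbb P[\theta\text{ is infinite and not in }B]\leq 1-\mathbb P_t^{\lambda',\mu'}[B],\qquad \mathbb P[\theta\text{ ever exits }K]\leq 1-\mathbb P_t^{\lambda',\mu'}[K].$$

*Proof.* Let $q(\rho)$ be the probability that $\theta$ equals $\rho$ at some time, and let $q^+(\rho)=\sum_u q(\rho u)\leq q(\rho)$. If $\rho$ ends in a random state $v$ of $\Gamma'$, the second assumption gives $q(\rho u)=\delta(v)(u)\,q^+(\rho)$. If it ends in a controller state, then $q(\rho u)=0$ unless $u=\lambda'(\rho)$. If it ends in an adversary state, set $\mu'(\rho)(u)=q(\rho u)/q^+(\rho)$, with an arbitrary choice when $q^+(\rho)=0$.

By induction, $q(\rho)\leq\mathbb P_t^{\lambda',\mu'}[\rho]$ for every $\rho$. Summing over the minimal prefixes that exit $K$ gives the second inequality. Every open set $O$ is a disjoint union of cylinders, so $\mathbb P[\theta\text{ is infinite and in }O]\leq\mathbb P_t^{\lambda',\mu'}[O]$. Regularity extends this to the complement of $B$. ∎

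### 2.3 The beyond worst-case framework

We write $s,\lambda\models\mathsf S(W)$ if all plays from $s$ consistent with $\lambda$ belong to $W$. For ${\sim}\in\{>,\geq\}$, we write $s,\lambda\models\mathsf P_{\sim c}(A)$ if $\inf_\mu\mathbb P^{\lambda,\mu}_s[A]\sim c$. We abbreviate $\mathsf P_{\geq1}$ by $\mathsf{AS}$. A state satisfies a conjunction if a single strategy, called a *witness*, satisfies all conjuncts. Given $s_0$ and a rational $c\in[0,1]$, our problem is to decide whether
$$s_0\models\mathsf S(W)\wedge\mathsf P_{\sim c}(A).$$

*From now on, $W$ is convex and $A$ is prefix-independent, unless stated otherwise.*

**Lemma 4.** *If $s,\lambda\models\mathsf S(W)\wedge\mathsf{AS}(A)$ and $\rho$ is a prefix from $s$ consistent with $\lambda$, then $\mathrm{Last}(\rho),\lambda[\rho]\models\mathsf S(W)\wedge\mathsf{AS}(A)$.*

*Proof.* Both objectives are prefix-independent, and $\rho$ has positive probability when the adversary follows it. So a violation after $\rho$ yields a violation from $s$. ∎

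## 3 Repeated reachability under convex constraints

Let $\Gamma$ be an MDP and $T\subseteq S$. The set $T$ is *dense* for $\lambda$ from $s$ if every consistent prefix from $s$ has a consistent proper extension ending in $T$.

The two-player game $G(\Gamma,T)$ is built as in [1]. Each random state $v$ becomes an adversary state with two new successors: an adversary state $v_\square$ and a controller state $v_\circ$. Both have the original successors of $v$. The controller wins a play if it visits $T\cup\{v_\square : v\in S_r\}$ infinitely often, and erasing the new states leaves a sequence in $W$.

For parity objectives, [1, 5] return from this game to the MDP through finite-memory winning strategies. Such strategies need not exist here, so we use threads.

**Theorem 5.** *For an MDP $\Gamma$, a convex $W$, a set $T\subseteq S$ and a state $s$, the following are equivalent:*

1. *$s\models\mathsf S(W)\wedge\mathsf{AS}(\Box\Diamond T)$;*
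2. *$T$ is dense for some witness of $s\models\mathsf S(W)$;*
3. *the controller wins $G(\Gamma,T)$ from $s$.*

*When they hold, item 1 has a pure witness.*

*Proof.* The implication (1)⇒(2) follows from Lemma 4.

For (2)⇒(3), the controller keeps the history, with the new states erased, consistent with the given witness. He also maintains a *plan*, which is a consistent proper extension of this history ending in $T$. He follows the plan at controller states, including the states $v_\circ$. He chooses a new plan when the old one is completed or when the adversary has moved from a state $v_\square$. Every resulting play projects into $W$. If the states $v_\square$ occur finitely often, then infinitely many plans are completed, so $T$ is visited infinitely often.

We prove (3)⇒(1), with a pure witness, by induction on $|S_r|$. If $S_r=\emptyset$, it suffices to follow one winning play. Otherwise, pick $v\in S_r$. Let $\Gamma_*$ be obtained by giving $v$ to the controller. For each successor $u$ of $v$, let $\Gamma_u$ be obtained by making $v$ a controller state whose only successor is $u$.

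A winning strategy in $G(\Gamma,T)$ wins in particular when the adversary always moves from $v$ to $v_\circ$. It also wins when he always moves from $v$ to $v_\square$ and then to $u$. So the controller wins $G(\Gamma_*,T)$ and every $G(\Gamma_u,T\cup\{v\})$ from $s$. Induction gives pure witnesses from $s$ for all these instances. If one of them has no consistent play visiting $v$, it is a witness in $\Gamma$. Otherwise, Lemma 4 provides pure witnesses $\lambda_*$ and $\lambda_u$ from $v$.

In $\Gamma$, follow the witness from $s$ for $\Gamma_*$ until $v$ is reached, charging these steps to an initial thread. Afterwards, use threads $\theta_*$ and $\theta_u$, all starting at $v$. Suppose that the play is at $v$ and the successor $u$ is drawn. Charge this step to $\theta_*$ if $u=\lambda_*(\theta_*)$, and to $\theta_u$ otherwise. Then follow the strategy of the selected thread, charging all steps to it, until the play is back at $v$.

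Every thread is consistent with its own strategy, so (Sh) gives $\mathsf S(W)$. By Lemma 3, almost surely every infinite thread visits its own target set infinitely often. If $v$ is visited finitely often, one thread shares a suffix with the play, and so almost surely $T$ is visited infinitely often. If $v$ is visited infinitely often, each visit extends $\theta_*$ with conditional probability at least $\min_u\delta(v)(u)>0$, the minimum being over the successors of $v$. Then almost surely $\theta_*$ is infinite and visits $T$ infinitely often. ∎

## 4 Almost-sure objectives under convex constraints

**Overview and key lemma.** In this section, $\Gamma$ is an MDP. The following notion takes over the role of the ultra-good end-components of [5].

**Definition 6.** A random state $v$ is *repairable* if $v\models\mathsf S(W)\wedge\mathsf{AS}(\Box\Diamond\{v\})$ in $\Gamma$. An EC is *resilient* if it is $(W\cap A)$-winning and all its random states are repairable. We write $\mathcal U$ for the union of the resilient ECs.

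Repairability is tested one state at a time and does not involve $A$. The set $Z$ in the key lemma is needed for Section 5. The almost-sure problem is the case $Z=\emptyset$.

**Lemma 7.** *For every $Z\subseteq S$ and $s\in S$,*
$$s\models\mathsf S(W)\wedge\mathsf{AS}(\Box\Diamond(\mathcal U\cup Z))\iff s\models\mathsf S(W)\wedge\mathsf{AS}(A\cup\Box\Diamond Z).$$
*When these hold, the right-hand side has a pure witness.*

In Example 1, the EC $\{a,b,b^+,b^-\}$ has positive drift and is $(W\cap A)$-winning. Every $(W\cap A)$-winning EC contains $b$. So probability one is achievable exactly when $b$ is repairable. For the mean-payoff objective, it suffices to visit $d$ exactly $n$ times after the $n$-th visit to $b$. For the energy objective with $z=1$, one visit suffices. With $z=0$, any strategy for which $\{b\}$ is dense has a consistent play that takes $b^-$ infinitely often and never takes $b^+$. Thus $b$ is not repairable. Thresholds below one are covered by Lemma 11.

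### 4.1 Left-to-right implication (sufficient condition)

**Lemma 8.** *Every state of $\mathcal U$ has a pure witness for $\mathsf S(W)\wedge\mathsf{AS}(A)$.*

*Proof.* Let $s$ belong to a resilient EC $C$. By (Reg), there are a pure strategy $\lambda_0$ in $\Gamma|_C$ and a closed set $K\subseteq W\cap A$ with $P[K]>0$, where $P=\mathbb P_s^{\lambda_0}$. Call a prefix $\rho$ *viable* if $P[K\cap\rho]>0$. Call it *promising* if, in addition, $P[K\mid\rho]\geq1/2$. We use four observations.

1. A play whose prefixes are all viable belongs to $K$, since $K$ is closed.
2. Viable prefixes stay in $C$ and are consistent with $\lambda_0$. A controller move prescribed by $\lambda_0$ preserves viability.
3. Every viable prefix has a promising extension, by Lévy's zero-one law.
4. Given a promising prefix, all later prefixes are viable with $P$-probability at least $1/2$. Indeed, the plays of $K$ with a non-viable prefix form a countable union of null sets.

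*The strategy.* For each random state $v\in C$, Theorem 5 gives a pure witness $\lambda_v$ of its repairability. We use a main thread $\theta$ starting at $s$, and a repair thread $\theta_v$ starting at each such $v$.

Outside repairs, the controller plays $\lambda_0(\theta)$, and each step is either *accepted* or *rejected*. Accepted steps are charged to $\theta$. Only steps from random states will be rejected. A rejected step from $v$ starts a *repair*. The step is charged to $\theta_v$, and the controller then follows $\lambda_v$ along $\theta_v$, charging all steps to it, until the play is at $v$ again. Both $\theta$ and $\theta_v$ then end in $v$, and the main thread resumes. A repair may leave $C$, and it is never interrupted by another repair.

Acceptance is organized in rounds of two phases.

- **a)** Choose a promising extension $\rho$ of $\theta$. Until $\theta=\rho$, accept exactly the steps that keep $\theta$ a prefix of $\rho$.
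- **b)** Accept exactly the steps that keep $\theta$ viable. After the first rejection and its repair, begin a new round.

The main thread is always viable. By observation 2, no controller move is rejected.

*Sure satisfaction.* If $\theta$ is infinite, it belongs to $K\subseteq W$. Each $\theta_v$ is consistent with $\lambda_v$, because every successor of a random state is a consistent move. So $\theta_v$ belongs to $W$ if it is infinite. By (Sh), every consistent play belongs to $W$.

*Almost-sure satisfaction.* By Lemma 4 applied to $\lambda_v$, each repair ends almost surely. In phase a), each attempted step is accepted with probability at least the smallest transition probability. So this phase ends almost surely. By observation 4, each phase b) lasts forever without rejection with conditional probability at least $1/2$. Almost surely, some phase b) therefore does so. The play then shares a suffix with $\theta\in K\subseteq A$, and so belongs to $A$. ∎

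For the left-to-right implication of Lemma 7, take a pure witness of the left-hand side (Theorem 5). Follow it until $\mathcal U$ is reached, and then switch to the strategy of Lemma 8. All consistent plays belong to $W$. Almost every play that reaches $\mathcal U$ satisfies $A$, and almost every other play visits $Z$ infinitely often.

### 4.2 Right-to-left implication (necessary condition)

Let $\lambda$ witness the right-hand side of Lemma 7. By Theorem 5, it suffices to show that $\mathcal U\cup Z$ is dense for $\lambda$.

For a consistent prefix $\rho$, let $D(\rho)$ be the set of last states of its consistent proper extensions. This set can only shrink when $\rho$ is extended. Given $\rho$, choose a consistent extension $\rho'$ for which $C=D(\rho')$ is minimal. Then $D(\rho'')=C$ for all consistent extensions $\rho''$ of $\rho'$. We must show that $C$ meets $\mathcal U\cup Z$, so assume that $C\cap Z=\emptyset$.

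For each $t\in C$, choose a consistent extension $\rho_t$ of $\rho'$ ending in $t$. From $t$, the strategy $\lambda[\rho_t]$ stays in $C$, and every singleton of $C$ is dense for it. Hence $C$ is an EC. By Lemma 4, and since $C$ avoids $Z$, this strategy satisfies $\mathsf S(W)\wedge\mathsf{AS}(A)$. Hence $C$ is $(W\cap A)$-winning. If $t$ is random, then it is repairable, by Theorem 5 with $T=\{t\}$. So $C$ is resilient. This completes the proof of Lemma 7. ∎

**Example 9.** Lemma 7 fails without convexity, even for ω-regular objectives. Take random states $u,v$, controller states $h,u',v',a,b$, and the edges
$$h\to u,v;\quad u\to h,u';\quad u'\to u,a;\quad v\to h,v';\quad v'\to v,b;\quad a,b\to h.$$
Let $W$ require that $h$ be visited infinitely often, and that at least one of $a,b$ be visited finitely often. Let $A$ require that both $u$ and $v$ be visited infinitely often.

The state $u$ is repairable using only $a$, and $v$ is repairable using only $b$. Alternating between $u$ and $v$ while avoiding $a$ and $b$ achieves $W\cap A$ almost surely. So $\mathcal U=S$, and the left-hand side of Lemma 7 holds at $h$. However, under a witness for $\mathsf S(W)\wedge\mathsf{AS}(A)$, the set $\{u\}$ is dense and no consistent play ends in $(uu')^\omega$. Thus $\{a\}$ is dense, and likewise $\{b\}$. Some consistent play then visits both infinitely often, which contradicts $\mathsf S(W)$.

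### 4.3 Algorithm

Our algorithms access the objectives through two kinds of queries. Both concern an MDP $\Gamma'$ obtained from $\Gamma$ by deleting states and controller edges.

- A *game query* asks whether the controller wins $G(\Gamma',T)$ from a given state. This game has at most $3|S|$ states.
- An *EC query* asks whether a given EC of $\Gamma'$ is $(W\cap A)$-winning. By Lemma 2, this is an ordinary almost-sure question.

For $R\subseteq S_r$, let $\mathcal U(R)$ be the union of the $(W\cap A)$-winning ECs whose random states all lie in $R$. This set is monotone in $R$. To obtain it, compute the maximal ECs that avoid $S_r\setminus R$ and make one EC query for each.

**Theorem 10.** *For an MDP, a convex $W$ and a prefix-independent $A$, whether $s_0\models\mathsf S(W)\wedge\mathsf{AS}(A\cup\Box\Diamond Z)$ can be decided in polynomial time with $O(|S|)$ game and EC queries. Pure witnesses suffice.*

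*Proof.* By Theorem 5, one game query per random state determines the set $R$ of repairable states. Compute $\mathcal U=\mathcal U(R)$, and ask whether the controller wins $G(\Gamma,\mathcal U\cup Z)$ from $s_0$. Correctness follows from Lemma 7 and Theorem 5. ∎

## 5 Threshold probability under convex constraints

We set up this section for general arenas, so that it can be reused later.

Let $X=\{s : s\models\mathsf S(W)\}$. By Lemma 4, no witness of $\mathsf S(W)$ leaves $X$. Hence $X$ *induces a sub-arena*: it contains all successors of its random and adversary states, and a successor of each of its controller states. If $s_0\notin X$, the answer is negative. Otherwise, restricting to $X$ does not change the answer.

Call an arena *clean* if $X=S$. In a clean arena, every state has a pure witness for $\mathsf S(W)$, obtained by choosing moves in the support of any witness. Define
$$\mathrm{val}(s)=\sup_\lambda\inf_\mu\mathbb P^{\lambda,\mu}_s[W\cap A].$$
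No witness of $\mathsf S(W)$ guarantees $A$ with probability above $\mathrm{val}(s)$. By prefix-independence, $\mathrm{val}(s)$ is the maximum, the $\delta$-average or the minimum of the values of the successors, according as $s$ is a controller, random or adversary state.

### 5.1 The strict threshold case

Strict thresholds are settled by the following property.

> **(★)** For every state $s$ and every $c<\mathrm{val}(s)$, there is a pure witness for $s\models\mathsf S(W)\wedge\mathsf P_{>c}(A)$.

**Lemma 11.** *Every clean MDP satisfies (★).*

*Proof.* By (Reg), a pure strategy gives some closed $K\subseteq W\cap A$ probability greater than $c$. Follow it until the history exits $K$, and then switch to a pure witness of $\mathsf S(W)$. Plays without a switch belong to $K$, and plays with a switch belong to $W$. ∎

### 5.2 The non-strict threshold case

For $x\colon S\to[0,1]$, let $Z_x=x^{-1}(0)$. Let $\Gamma^x$ be obtained by deleting every edge $(s,s')$ with $s\notin S_r$ and $x(s')\neq x(s)$. For the functions $x$ used below, every state keeps a successor.

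**Lemma 12.** *Let $\Gamma$ be a clean arena satisfying (★). If $s$ has a pure witness for $\mathsf S(W)\wedge\mathsf{AS}(A\cup\Box\Diamond Z_{\mathrm{val}})$ in $\Gamma^{\mathrm{val}}$, then it has a pure witness for $\mathsf S(W)\wedge\mathsf P_{\geq\mathrm{val}(s)}(A)$ in $\Gamma$.*

*Proof.* Follow the given witness until the adversary *deviates* by taking a deleted edge $(t,t')$. In that case $\mathrm{val}(t')>\mathrm{val}(t)$. Using (★), switch for good to a witness for $\mathsf S(W)\wedge\mathsf P_{>\mathrm{val}(t)}(A)$ from $t'$. This strategy ensures $\mathsf S(W)$.

Fix an adversary strategy. Let $Y_n=\mathrm{val}(s_n)$ before a deviation, and freeze $Y_n$ at $\mathrm{val}(t)$ once a deviation from $t$ occurs. This is a bounded martingale, so its limit $Y$ has expectation $\mathrm{val}(s)$.

Given a prefix that ends with the first deviation, $A$ has conditional probability at least $Y$. By Lemma 3, applied to the play up to the deviation, almost every play without deviation satisfies $A$ or visits $Z_{\mathrm{val}}$ infinitely often. In the latter case $Y=0$. So $\mathbf 1_A\geq Y$ on almost all plays without deviation. Altogether, $\mathbb P[A]\geq\mathbb E[Y]=\mathrm{val}(s)$. ∎

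We state the converse in a form that will also serve for certificates. In a clean MDP, the function $x$ below is simply $\mathrm{val}$.

**Lemma 13.** *Let $\tau$ be a positional adversary strategy in an arena $\Gamma$, and let $x(t)=\sup_\lambda\mathbb P_t^{\lambda,\tau}[W\cap A]$. If $s\models\mathsf S(W)\wedge\mathsf P_{\geq x(s)}(A)$ in $\Gamma$, then $s\models\mathsf S(W)\wedge\mathsf{AS}(A\cup\Box\Diamond Z_x)$ in $\Gamma^x$.*

*Proof.* Let $\lambda$ be a witness. For a consistent prefix $\rho$, put
$$g(\rho)=\inf_\mu\mathbb P^{\lambda[\rho],\mu}_{\mathrm{Last}(\rho)}[W\cap A]\;\leq\; x(\mathrm{Last}(\rho)).$$
Equality holds for $\rho=s$. Suppose that it holds for a prefix $\rho$ ending in $t$.

If $t$ is a controller state, then
$$x(t)=g(\rho)=\sum_u\lambda(\rho)(u)\,g(\rho u)\leq\sum_u\lambda(\rho)(u)\,x(u)\leq x(t).$$
So $g(\rho u)=x(u)=x(t)$ for all $u$ in the support of $\lambda(\rho)$. If $t$ is random, the same computation with $\delta(t)$ gives $g(\rho u)=x(u)$ for all successors $u$. If $t$ is an adversary state and $u$ is a successor with $x(u)=x(t)$, then $g(\rho u)\geq g(\rho)=x(u)$.

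By induction, $\lambda$ is a strategy in $\Gamma^x$, and equality holds along all its consistent prefixes there. Against any adversary in $\Gamma^x$, the conditional probability of $A$ given $s_0\ldots s_n$ is thus at least $x(s_n)$. By Lévy's zero-one law, it tends to $0$ on almost every play outside $A$. As $x$ takes finitely many values, such a play eventually stays in $Z_x$. ∎

### 5.3 Algorithm

**Theorem 14.** *Let $\Gamma$ be a finite MDP, $W$ a convex Borel objective and $A$ a prefix-independent Borel objective. For ${\sim}\in\{>,\geq\}$ and rational $c\in[0,1]$, whether $s_0\models\mathsf S(W)\wedge\mathsf P_{\sim c}(A)$ can be decided in polynomial time with $O(|S|)$ game and EC queries. Pure witnesses suffice.*

*Proof.* The algorithm has four steps.

1. Compute $X$ by game queries with $T=S$ (Theorem 5). If $s_0\notin X$, answer No. Otherwise, restrict to $X$.
2. Compute $\mathrm{val}$ using Lemma 2, with one EC query per maximal EC.
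3. If $\mathrm{val}(s_0)>c$, answer Yes. If $\mathrm{val}(s_0)\sim c$ is false, answer No.
4. Otherwise $\sim$ is $\geq$ and $\mathrm{val}(s_0)=c$. Return the answer of Theorem 10 for $\Gamma^{\mathrm{val}}$ and $Z_{\mathrm{val}}$.

Step 3 is correct by Lemma 11 and the definition of $\mathrm{val}$. Step 4 is correct by Lemmas 12 and 13. All the witnesses obtained are pure. ∎

Infinite memory cannot be avoided, since it is already necessary for two parity objectives [5].

## 6 Stochastic games under convex constraints

In this section, *$A$ is also convex*. We first reduce qualitative questions to MDPs and then establish (★).

**Lemma 15.** *Let $\Gamma$ be an arena, and let $W$, $A$ and $B$ be convex.*

1. *If $s\models\mathsf S(W)\wedge\mathsf{AS}(A)$ in $\Gamma_\tau$ for every positional $\tau$, then this formula has a pure witness from $s$ in $\Gamma$.*
2. *Suppose that every state satisfies $\mathsf{AS}(B)$ in every $\Gamma_\tau$. For each $s$ and $\varepsilon>0$, there are a pure $\lambda$ and a closed $K\subseteq B$ with $\mathbb P_s^{\lambda,\mu}[K]\geq1-\varepsilon$ for all $\mu$.*

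*Proof.* We use induction on $|S_a|$. The base cases are Theorem 10 and (Reg). Pick $v\in S_a$, and let $\Gamma_u$ be obtained by making $v$ a controller state with the single successor $u$. The induction hypothesis applies to each $\Gamma_u$.

Given a pure strategy from $s$ in one of these arenas, and a pure strategy $\lambda_u$ from $v$ in each $\Gamma_u$, we combine them as follows. An initial thread follows the first strategy until $v$ is reached. Afterwards, whenever the adversary moves from $v$ to $u$, this step and all steps up to the next visit to $v$ are charged to a thread $\theta_u$, which follows $\lambda_u$. Lemma 3 applies to every thread.

For item 1, take a pure witness from $s$ in each $\Gamma_u$. If one of them has no consistent play visiting $v$, it is a witness in $\Gamma$. Otherwise, Lemma 4 provides witnesses $\lambda_u$ from $v$. Under the combined strategy, all infinite threads belong to $W$, and almost surely they all belong to $A$. Apply (Sh) to both objectives.

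For item 2, choose all these strategies, with their closed sets, for the error $\varepsilon/(|S|+1)$. Let $K$ consist of the consistent plays along which no thread exits its closed set. Then $K$ is closed, and $K\subseteq B$ by (Sh). By Lemma 3 and the union bound, $K$ has probability at least $1-\varepsilon$. ∎

**Lemma 16.** *If $W$ and $A$ are convex, every clean arena satisfies (★).*

*Proof.* Put $B=W\cap A$ and $Z=Z_{\mathrm{val}}$. The objective $B'=B\cup\Box\Diamond Z$ is convex. Obtain $\Gamma'$ by deleting the controller edges that decrease $\mathrm{val}$ and making the states of $Z$ absorbing.

We claim that, for every positional $\tau$, each bottom strongly connected component $C$ of $\Gamma'_\tau$ is a $B'$-winning EC. A state of maximal value in $C$ has only successors of that value. So $\mathrm{val}$ is a constant $\gamma$ on $C$. If $\gamma=0$, then $C\subseteq Z$ and the claim holds.

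Suppose that $\gamma>0$ and that $C$ is not $B$-winning. Choose $\eta\in(0,\gamma]$ such that no state has its value in $(\gamma-\eta,\gamma)$. Consider any controller strategy in $\Gamma$ from a state of $C$. Let the adversary follow $\tau$ until the controller takes a deleted edge. Until then, the play stays in $C$. The plays that take no such edge and satisfy $B$ form a null set. A deleted edge leads to a state of value at most $\gamma-\eta$, from which the adversary can keep the probability of $B$ at most $\gamma-\eta/2$. So the initial state has value at most $\gamma-\eta/2$. This contradiction proves the claim.

Every state of $\Gamma'_\tau$ can reach a bottom component, so every state satisfies $\mathsf{AS}(B')$ by Lemma 2. Given $s$ and $\varepsilon$, Lemma 15(2) yields a pure $\lambda$ in $\Gamma'$ and a closed $K\subseteq B'$ of probability at least $1-\varepsilon$ against every adversary.

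In $\Gamma$, follow $\lambda$ until the history visits $Z$ or exits $K$, and then switch to a pure witness of $\mathsf S(W)$. Plays without a switch lie in $K$ and avoid $Z$, so they belong to $B$. Hence $\mathsf S(W)$ holds. In $\Gamma'$, the process $\mathrm{val}(s_n)$ is a submartingale with values in $[0,1]$, and $Z$ is absorbing. So $Z$ is avoided forever with probability at least $\mathrm{val}(s)$. Therefore $A$ has probability at least $\mathrm{val}(s)-\varepsilon$. ∎

We also use a theorem of Gimbert and Kelmendi [17, Theorem 5.2]. Consider a finite turn-based stochastic game with a bounded, Borel, prefix-independent payoff. Suppose that the payoff of an interleaving of two sequences never exceeds the larger of their payoffs. Then the maximizer has a positional strategy that is optimal from every state. Applied to the indicator of the complement of $W\cap A$, this gives:

> **(GK)** If $W$ and $A$ are convex, some positional $\tau$ satisfies $\sup_\lambda\mathbb P_s^{\lambda,\tau}[W\cap A]=\mathrm{val}(s)$ for all $s$.

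## 7 Parity, mean-payoff and energy objectives

Recall that $\mathcal C$ consists of the finite intersections of parity and mean-payoff objectives, strict or not. Let $\mathcal C^+$ allow, in addition, at most one energy objective. The number of conjuncts is part of the input.

### 7.1 Initial credit and end-components

The objective $\mathrm{En}(w)$ lets the lower bound depend on the play. We first check that our problem is unchanged if a single finite initial credit is required. Call a set of plays *bounded* if its partial sums of $w$ have a common lower bound. Call a strategy bounded if its set of consistent plays is.

**Lemma 17.** *If $W\subseteq\mathrm{En}(w)$, all the pure witnesses constructed in Sections 3 to 6 can be chosen bounded.*

*Proof.* A single play of $W$ is bounded, which covers the base case of Theorem 5. A Borel subset of $\mathrm{En}(w)$ is an increasing union of bounded Borel sets. So the closed sets supplied by (Reg) in Lemmas 8 and 11 can be chosen bounded. The same holds in the base case of Lemma 15(2), as used in Lemma 16. There we count absorbing states with weight $0$, which is harmless because the strategy is abandoned on reaching $Z$.

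The remaining operations preserve boundedness. They consist of passing to $\lambda[\rho]$ for a fixed $\rho$, switching once to one of finitely many bounded strategies, and combining finitely many threads that each remain a prefix of a bounded set. In the last case, the lower bounds add up. Bounded witnesses of $\mathsf S(W)$ alone come from Theorem 5 with $T=S$ and from Lemma 15(1) with $A=S^\omega$. ∎

The next proof combines the flows of [7] with the familiar distinction between positive-drift and zero-weight components (cf. [19, 24]).

**Lemma 18.** *Given an MDP and $B\in\mathcal C^+$, one can decide in polynomial time whether some EC is $B$-winning.*

*Proof.* Call an EC *even* if each priority function of $B$ has an even maximum on it. The maximal even ECs are disjoint. To compute them, decompose the MDP into maximal ECs, remove from each the states that carry an odd maximum of some priority function, and repeat. Almost every play of $B$ eventually stays in a maximal even EC. So it suffices to test each such EC $C$.

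A *flow* in $C$ is a probability distribution $y$ on its edges with two properties: each state $s$ has equal inflow and outflow, denoted $y(s)$, and $y(v,u)=\delta(v)(u)\,y(v)$ for random $v$. Put $y\cdot w=\sum_s y(s)w(s)$. A flow is *good* if $y\cdot w\geq0$ for each conjunct $\mathrm{MP}_\geq(w)$ or $\mathrm{En}(w)$, and $y\cdot w>0$ for each conjunct $\mathrm{MP}_>(w)$. Linear programming decides whether a good flow exists.

By the strong law of large numbers, on almost every play in $C$ all limit points of the empirical edge frequencies are flows. If the play belongs to $B$, these flows are good. So a $B$-winning $C$ has a good flow.

*Case 1: $B$ has no energy conjunct.* We show that a good flow $y$ suffices. Choosing edges in proportion to $y$ defines a Markov chain on the support of $y$, for which $y$ is stationary. Hence $y=\sum_i\alpha_iy_i$ is a convex combination of the stationary flows of its recurrent classes $C_i$.

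In round $m$, first visit all states of $C$. Then, for each $i$, travel to $C_i$ and follow the chain for $\lceil\alpha_im\rceil$ steps. Travel times have exponential tails. In a fixed finite irreducible chain, the weight of $\ell\leq m$ steps differs from $\ell$ times the stationary mean by more than $m^{2/3}$ with probability $\exp(-\Omega(m^{1/3}))$. This is the usual consequence of Azuma's inequality.

By the Borel–Cantelli lemma, almost surely round $m$ has length $m+O(m^{2/3})$ and weight $m(y\cdot w)+O(m^{2/3})$, for each weight function $w$ of $B$. The averages therefore converge to $y\cdot w$. The parity conjuncts hold because all states of the even EC $C$ recur.

In the remaining cases, $B$ has a conjunct $\mathrm{En}(w)$. Let $g$ be the maximum of $y\cdot w$ over all flows in $C$.

*Case 2: $g>0$.* Again a good flow suffices. Some recurrent class of a maximizing flow has mean $w$-weight $g$. Extend round $m$ by travelling to this class and following its chain for $\lceil m^{3/4}\rceil$ steps. The limiting averages do not change. Almost surely, round $m$ now has $w$-weight at least $gm^{3/4}-O(m^{2/3})$. The total after $m$ rounds is thus $\Omega(m^{7/4})$, while the loss within the next round is $O(m)$. So $\mathrm{En}(w)$ holds almost surely.

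*Case 3: $g\leq0$.* By linear programming duality, we can compute $h\colon C\to\mathbb Q$ with
$$w(s)+h(s')\leq h(s),\qquad w(v)+\sum_u\delta(v)(u)h(u)\leq h(v)$$
for all controller edges $(s,s')$ and random states $v$ of $C$. Under any strategy in $C$, the process $\sum_{i<n}w(s_i)+h(s_n)$ is a supermartingale whose increments lie in a finite set. When stopped on first falling below $-k$, it is bounded below and converges almost surely. Taking all $k\in\mathbb N$, we see that almost every play of $\mathrm{En}(w)$ eventually uses only *tight* edges, those with $w(s)+h(s')=h(s)$. Conversely, every play that eventually uses only tight edges belongs to $\mathrm{En}(w)$.

Compute the maximal ECs within $C$ that are formed with tight edges only, excluding every random state with a non-tight edge. Then $C$ is $B$-winning exactly when one of the resulting sub-MDPs has a winning EC for $B$ without its energy conjunct. This is decided by the energy-free procedure above. ∎

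Lemma 18 answers EC queries. With Lemma 2, it computes optimal probabilities of objectives in $\mathcal C^+$ in MDPs. Applied to a graph with only controller states, it decides whether some play from a given state belongs to $B$.

### 7.2 Markov decision processes

In $G(\Gamma,T)$, give the new states priority $0$ and weight $0$. They at most double the length of a prefix, so they do not affect any conjunct of $W\in\mathcal C^+$. The objective of this game is therefore $W$ with one extra Büchi conjunct, and it belongs to $\mathcal C^+$.

**Theorem 19.** *Let $W$ be the intersection of one parity objective with at most one mean-payoff or energy objective, and let $A\in\mathcal C$. In MDPs, deciding $s_0\models\mathsf S(W)\wedge\mathsf P_{\sim c}(A)$ is in NP ∩ coNP. It is polynomial-time Turing equivalent to solving two-player games with an objective of the same type as $W$.*

*Proof.* By Theorem 14 and Lemma 18, only the game queries remain. We absorb their Büchi conjunct into the parity objective in the standard way (see [12]). Record in the state the largest priority $m$ seen since the previous Büchi state. Give Büchi states priority $m+2$ and all other states priority $1$. The result is a game of polynomial size and of the same type as $W$. Conversely, a two-player game is an instance of our problem: make the adversary states random, and require $\mathsf{AS}(S^\omega)$.

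Chatterjee and Doyen [9] prove membership in NP ∩ coNP for mean-payoff parity games with a non-strict threshold, and for energy parity games with existentially quantified initial credit. The latter coincide with our energy parity games, by Lemmas 15(1) and 17.

In a game with $N$ states, we may also replace $\mathrm{MP}_>(w)$ by $\mathrm{MP}_\geq(Nw-1)$. By Lemma 15(1), it suffices to check this when all states belong to the controller. Flows are then convex combinations of simple cycles. By Case 1 of Lemma 18, both versions ask for a reachable even EC containing a simple cycle of $w$-weight at least $1$.

We conclude with $\mathrm P^{\mathrm{NP}\cap\mathrm{coNP}}=\mathrm{NP}\cap\mathrm{coNP}$ [6]. ∎

Recent preprints report polynomial time for parity games [23] and quasi-polynomial time for mean-payoff parity games [21]. Such bounds transfer through Theorem 19 to the corresponding hard objectives. None of our proofs depends on them.

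### 7.3 Stochastic games

**Theorem 20.** *Given a finite turn-based stochastic game, $W\in\mathcal C^+$, $A\in\mathcal C$, ${\sim}\in\{>,\geq\}$ and a rational $c\in[0,1]$, deciding $s_0\models\mathsf S(W)\wedge\mathsf P_{\sim c}(A)$ is coNP-complete. Pure witnesses suffice, with a finite initial credit if $W$ has an energy conjunct.*

*Proof.* Hardness holds already for one hard and one soft parity objective with probability one [12]. It also holds for MDPs, since two-player games with a conjunction of two parity objectives are coNP-hard [11].

Consider a two-player game with an objective in $\mathcal C^+$. A *spoiler* from $s$ is a positional adversary strategy against which no play from $s$ satisfies the objective. By Lemma 15(1), a spoiler exists exactly when the controller does not win from $s$. By Lemma 18, it can be checked in polynomial time.

A certificate for a negative instance has up to three parts.

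1. A set $X'$ and, from each state outside $X'$, a spoiler for $W$ in the game where the random states belong to the adversary. The verifier accepts if $s_0\notin X'$. Otherwise, it checks that $X'$ induces a sub-arena and replaces $\Gamma$ by that sub-arena.
2. A positional adversary strategy $\tau$. The verifier computes $x(s)=\sup_\lambda\mathbb P_s^{\lambda,\tau}[W\cap A]$. It accepts if $x(s_0)\sim c$ is false. Otherwise, it checks that $x(s_0)=c$, so that $\sim$ is $\geq$.
3. A positional adversary strategy $\tau'$ in $\Gamma^x$, which defines the MDP $M=(\Gamma^x)_{\tau'}$, and a set $R'$ of random states. In addition, a spoiler from $v$ in $G(M,\{v\})$ for each random $v\notin R'$, and a spoiler from $s_0$ in $G(M,\mathcal U(R')\cup Z_x)$. The verifier computes $\mathcal U(R')$ in $M$ and checks these spoilers.

The certificate has polynomial size, and all checks take polynomial time.

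*Soundness.* Suppose that a witness exists. It stays in $X'$, and against $\tau$ it achieves at most $x(s_0)$. So the verifier does not accept in part 1 or part 2. If part 3 is reached, Lemma 13 gives $s_0\models\mathsf S(W)\wedge\mathsf{AS}(A\cup\Box\Diamond Z_x)$ in $\Gamma^x$, and hence in $M$. The spoilers show that $R'$ contains all repairable states of $M$, so $\mathcal U\subseteq\mathcal U(R')$. By Lemma 7 and Theorem 5, the last spoiler cannot exist.

*Completeness.* Suppose that no witness exists. Take $X'=X$. If $s_0\in X$, take $\tau$ from (GK), so that $x=\mathrm{val}$. Lemma 16 gives $\mathrm{val}(s_0)\leq c$, so the verifier either accepts or reaches part 3. In the latter case, Lemma 12 shows that $\mathsf S(W)\wedge\mathsf{AS}(A\cup\Box\Diamond Z_x)$ has no pure witness from $s_0$ in $\Gamma^x$. Since $A\cup\Box\Diamond Z_x$ is convex, Lemma 15(1) gives a $\tau'$ for which the formula fails in $M$. Let $R'$ be the set of repairable states of $M$. The required spoilers exist by Theorem 5 and Lemma 7.

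*Witnesses.* In a positive instance with $\mathrm{val}(s_0)>c$, Lemma 16 gives a pure witness. If $\mathrm{val}(s_0)=c$, apply (GK) and Lemma 13, then Lemma 15(1), and finally Lemma 12. Lemma 17 bounds the initial credit. ∎

## 8 Conclusion

In MDPs with prefix-independent Borel objectives, closure of the hard objective under shuffling suffices to separate worst-case reasoning from probabilistic reasoning. This extends the theorem of [5] to resource constraints within NP ∩ coNP. It also yields the exact complexity of the threshold problem for turn-based stochastic parity games with unrestricted memory.

Two questions are left aside. Theorem 14 applies to several simultaneous energy constraints, but Lemma 18 does not answer the resulting EC queries. Also, we have not treated an initial credit that is given as part of the input, since the hard objective is then no longer prefix-independent.
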